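# A Cubic Advantage for Quantum Dense Network Coding with Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dense network coding, two entangled senders deliver the value of a function using $n$ qubits each where $2n$ bits each would otherwise be needed. We show that this factor of two can be exceeded when the inputs are correlated. We construct promise functions for which $n$ qubits per sender suffice, whereas a network with two equal channels needs $3n-O(\log n)$ bits or qubits per channel if it lacks either quantum communication or entanglement. The bound holds even when classical messages are assisted by unlimited entanglement between the senders. One family gives this cubic advantage in signaling dimension for error-free computation. A second gives it for bounded error, with a strong converse. Both constructions are probabilistic. We also show that the advantage is at most quadratic for independent inputs, and at most quadratic against non-signaling boxes.

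## 1 Introduction

With entanglement between sender and receiver, a qubit is worth exactly two bits. Superdense coding [1] attains this rate, and teleportation prevents a better one. In a multiaccess network (MN) whose senders are entangled only with each other, they cannot teleport to the receiver, so the value of a qubit is less clear.

George and Doolittle [2] showed that the factor of two is attained there as well. Their dense network coding (DNC) protocol, which has precursors in [3, 4], computes the operation of certain groups of order $d^2$ using two $d$-dimensional messages. They proved that messages of dimension $D$ succeed with probability at most $D/d^2$ unless both entanglement and quantum communication are available. This is a quadratic advantage in signaling dimension. The savings are also at most a factor of two in the extension of DNC to graph states [5], for sums over quantum multiple access channels [6], and for the asymptotic cost of total functions [7].

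Exponential savings are known for promise functions when the competing network has limited or no entanglement [8]. Unlimited entanglement is the difficult case. Gavinsky [9] asked whether quantum and classical messages can then be separated. Girish, May, Parham and Yuen [10] restated the question and gave an efficient simulation for receivers of constant $T$-depth. Tavakoli [11] found an unbounded advantage for an exclusion task, in which the receiver holds an entangled system of growing dimension that is not counted as communication. We know of no earlier function for which quantum messages save more than a factor of two against senders with unlimited entanglement.

In this work we raise the factor from two to three, for promise functions with correlated inputs. Theorem 1 does so for error-free computation. Theorem 2 lets the quantum protocol make a small error, and shows that the success probability of the competing networks then vanishes below the cubic threshold. Proposition 3 shows that correlated inputs are necessary, and that the improvement cannot extend to non-signaling boxes.

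## 2 Results

### 2.1 Multiaccess Networks with Correlated Inputs

A *task* consists of a distribution $p$ on a finite set $\mathcal X\times\mathcal Y$ and a function $f$ on its support, which is called the *promise*. Sender 1 receives $x$, Sender 2 receives $y$, and each sends one message of dimension $D$ to a receiver who must output $f(x,y)$. Following [2], we consider five families of networks.

| Family | Messages | Resource shared by the senders |
|---|---|---|
| $\mathbf C(D,D)$ | classical | none |
| $\mathbf Q(D,D)$ | quantum | none |
| $\mathbf C^E(D,D)$ | classical | entanglement of any finite dimension |
| $\mathbf C^N(D,D)$ | classical | a non-signaling box |
| $\mathbf Q^E(D,D)$ | quantum | entanglement of any finite dimension |

We write $P_S(\cdot)$ for the supremum, over a family, of the success probability under $p$. Giving shared randomness to all three parties does not change it, because the randomness can be fixed to its best value.

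### 2.2 Cubic Advantage for Perfect Computation

The first task adds one output bit to the XOR task of [2]. This bit is an instance of Boolean hidden matching [13, 14], whose matching is selected by the XOR.

For $n\ge36$, set
$$
d=2^n,\qquad L=6n,\qquad N=2^{\lceil\log_2(1024L^3)\rceil},\qquad m=n-\log_2N .
$$
Then $N<2^{19}n^3$ and $m\geq1$. Let $\Theta=\mathbb F_2^{2m}$.

A *labeled matching* $\tau$ is a perfect matching of $[N]=\{1,\dots,N\}$ with a bit $r_{ij}$ on each edge. For $s\in\mathbb F_2$, define
$$
\mathcal W(\tau,s)=\{w\in\mathbb F_2^N:\ w_i+w_j=r_{ij}+s\text{ for every edge }ij\text{ of }\tau\}.
$$
Fix a public list $(\tau_\theta)_{\theta\in\Theta}$ of labeled matchings. The inputs $x,y\in\Theta\times\mathbb F_2^N$ are uniform subject to the promise
$$
x+y=(\theta,w)\quad\text{with}\quad w\in\mathcal W(\tau_\theta,s)\text{ for some }s .
$$
The required output is $f(x,y)=(\theta,s)$. Below, $|\Phi_k\rangle=k^{-1/2}\sum_i|ii\rangle$.

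> **Protocol 1: Dense Network Coding with a Hidden Matching**
>
> **Inputs:** $x=(\theta_1,u)$, $y=(\theta_2,v)$, and the shared state $|\Phi_{2^m}\rangle|\Phi_N\rangle$.
>
> 1. Sender 1 applies the $m$-qubit Pauli string $P_{\theta_1}$ to the first register and $\sum_i(-1)^{u_i}|i\rangle\langle i|$ to the second.
> 2. Sender 2 does the same with $P_{\theta_2}^T$ and $v$. Each sender forwards both registers.
> 3. The receiver measures the first pair of registers in the Bell basis, obtaining $\theta$.
> 4. On the second pair it measures $\sum_{ij\in\tau_\theta}(-1)^{r_{ij}}(|ii\rangle\langle jj|+|jj\rangle\langle ii|)$. On outcome $(-1)^s$ it outputs $(\theta,s)$.

**Theorem 1 (Perfect computation).** There is a constant $c>0$ such that, for every $n\ge36$ and $d=2^n$, some list $(\tau_\theta)$ gives a task with
$$
P_S(\mathbf S(D,D))\le1-\frac1{16D^2}<1=P_S(\mathbf Q^E(d,d))
$$
for all $\mathbf S\in\{\mathbf C,\mathbf C^E,\mathbf Q\}$ and all $D\le c\,d^3/n^{11}$.

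*Proof.* In Protocol 1 each message has dimension $2^mN=d$. Up to a phase, the first pair arrives in the Bell state $(P_{\theta_1+\theta_2}\otimes I)|\Phi_{2^m}\rangle$, as in [2]. The second pair arrives in $N^{-1/2}\sum_i(-1)^{w_i}|ii\rangle$. By the promise, this is an eigenvector of the observable in Step 4 with eigenvalue $(-1)^s$. The bound for the other networks is proved in Appendix C. ∎

### 2.3 Cubic Advantage with a Strong Converse

The error forced by Theorem 1 is small. To obtain a robust gap, we replace the Weyl operators of DNC by random unitaries $W_1,\dots,W_M$, with $M$ of order $d^2$. The senders receive finite descriptions of unitaries $x,y$ whose product is a noisy copy of some $W_z$. The required output is $z$. We write $|W\rangle=(W\otimes I)|\Phi_d\rangle$.

> **Protocol 2: Dense Network Coding with a Random Codebook**
>
> **Inputs:** unitaries $x,y$, and the shared state $|\Phi_d\rangle$.
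>
> 1. The senders apply $x$ and $y^T$ and forward their systems, so that the receiver holds $|xy\rangle$.
> 2. The receiver applies the pretty good measurement of $|W_1\rangle,\dots,|W_M\rangle$ and outputs the result.

**Theorem 2 (Strong converse).** There is a constant $C$ such that, for every integer $d\ge4$ and every $\varepsilon\in(0,1/2)$, there is a task with the following properties.

1. Protocol 2, which lies in $\mathbf Q^E(d,d)$, is correct with probability at least $1-\varepsilon$ on every promised input.
2. For every $D$ and every $\mathbf S\in\{\mathbf C,\mathbf C^E,\mathbf Q\}$,
$$
P_S(\mathbf S(D,D))\le\frac C\varepsilon\sqrt{\frac{D\ln d}{d^3}} .
$$
3. For these three families and for $\mathbf C^N$, $P_S(\mathbf S(D,D))\le16D/(\varepsilon d^2)$.

The proof is in Appendix D. For fixed $\varepsilon$, Item 3 retains the bound of [2] up to a constant, and Item 2 shows that any constant success probability needs $D=\Omega(d^3/\ln d)$. At $D=d^2$ the tasks of [2] can be solved perfectly with classical messages, whereas here the success probability is $O(\sqrt{\ln d/d})$.

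One may also take $\varepsilon=d^{-\delta}$ for a fixed $\delta\in(0,1)$. The error of Protocol 2 and the bound in Item 2 are then both exponentially small in $\log d$ for all $D\le d^{3-3\delta}$.

### 2.4 Settings Where the Advantage Stays Quadratic

Our tasks have correlated inputs, and the cubic bounds exclude $\mathbf C^N$. Neither restriction can be removed.

**Proposition 3.** Suppose that a strategy in $\mathbf Q^E(d,d)$ solves a task $(f,p)$ with average error $\varepsilon$.

1. If $p$ is a product distribution, then $P_S(\mathbf C(D,D))\ge1-4\varepsilon-2e^{-D/d^2}$.
2. If $\varepsilon=0$ and $p$ has full support, then $P_S(\mathbf C(d^2,d^2))=1$.
3. For every $p$, $P_S(\mathbf C^N(d^2,d^2))\ge1-\varepsilon$.

Item 1 applies the one-way argument of Boddu, Jain and Lin [12] to each sender in turn. Appendix E gives the proof.

## 3 Discussion

A qubit sent to an unentangled receiver can replace nearly three entanglement-assisted bits. The effect depends on the receiver's measurement. The senders can carry out a Bell measurement themselves, using extra entanglement and $2n$ bits each. Our results show that this is impossible for the measurements in Protocols 1 and 2.

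We do not know whether three is the largest possible factor, and our results do not decide whether there is a superconstant separation of the kind sought in [9, 10]. We have also not found one task that combines a perfect quantum protocol with a cubic strong converse. Explicit constructions with smaller constants would be needed for an experiment.

## 4 Methods

The bounds of [2] give one input to the receiver and reduce the problem to point-to-point communication. Our bounds instead use the sizes of both messages at once. This section outlines the argument, and the appendices contain the proofs.

### 4.1 From Encoders to Matrix Coefficients

In both tasks the inputs lie in a group $G$, and only their product $g$ matters. Let $\omega(g)$ be the average received state given $g$. As in the factorization norm method [18], its coordinates are inner products of vectors. In $\mathbf C^E$ and $\mathbf Q$ these vectors satisfy strong orthogonality constraints. As a result, a $\chi^2$-type distance $\Delta(g)$ between $\omega(g)$ and its mean has Fourier norm at most $D$, however much entanglement is used.

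### 4.2 Comparing the Codebook with the Whole Group

Identifying one of $M$ codewords requires $\Delta$ to have average of order $M$ on the codebook. For uniformly random $g\in PU(d)$, we show that its average is only $O(D/d)$ when $D\le d^3$. This step combines hypercontractivity with dimension bounds for representations, a combination used for classical protocols and product mixing in [16, 17].

For a random codebook with slight noise, the two averages differ by at most about $D/\sqrt M$, simultaneously for all strategies. This follows from matrix concentration, as in the Landau–Russell proof of the Alon–Roichman theorem [19]. Success therefore requires $D$ to be at least about $M^{3/2}\approx d^3$.

Theorem 1 uses the same comparison with a different quadratic test. Its average over all matchings is controlled by the Fourier analysis of hidden matching [14, 15].

## Appendix A: Preliminaries

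**Notation.** The group $G$ is finite or $PU(d)$. Averages over it use the Haar probability measure unless stated otherwise. The symbol $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm of an operator or the $L^2$ norm of a function. Constants in $O(\cdot)$ are absolute. Since $\mathbf C\subseteq\mathbf C^E$, the cubic bounds need only be proved for $\mathbf C^E$ and $\mathbf Q$.

**The Fourier norm.** For a function $h$ on a compact group, let $\|h\|_A$ be the infimum of $\|u\|\|v\|$ over all expressions $h(g)=\langle u,\pi(g)v\rangle$, where $\pi$ is a continuous unitary representation. This is the usual Fourier algebra norm.

**Lemma 4.** Suppose $\|h\|_A<\infty$.

1. If $h'$ is the component of $h$ belonging to a set of irreducible representations of dimension at least $r$, then $\|h'\|_2\le\|h\|_A/\sqrt r$.
2. For a finite signed measure $\mu$, we have $|\int h\,d\mu|\le\|h\|_A\sup_\pi\|\int\pi\,d\mu\|$, with the supremum over irreducible $\pi$.

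*Proof.* Decompose the representation into irreducibles. Then $h=\sum_i\langle u_i,\pi_i(\cdot)v_i\rangle$ with $\sum_i\|u_i\|\|v_i\|\le\|u\|\|v\|$. By Schur orthogonality, the $i$th term has $L^2$ norm $\|u_i\|\|v_i\|/\sqrt{\dim\pi_i}$. Both claims follow from the triangle inequality. ∎

**Standard inequalities.** We use the following results.

- *Bonami–Beckner* [20]. For $h:\mathbb F_2^N\to\mathbb R$ and $\delta\in[0,1]$, $\sum_{T\subseteq[N]}\delta^{|T|}\hat h(T)^2\le\|h\|_{1+\delta}^2$. Here $\hat h(T)=\mathbb E[h\chi_T]$ and $\chi_T(w)=(-1)^{\sum_{i\in T}w_i}$.
- *Matrix Hoeffding* ([21, Theorem 1.3], applied to Hermitian dilations). Independent mean-zero $k\times k$ contractions $X_1,\dots,X_M$ satisfy $\Pr[\|M^{-1}\sum_zX_z\|\ge s]\le2k\,e^{-Ms^2/8}$.
- *Barnum–Knill* [22]. The pretty good measurement (PGM) of an ensemble $(p_i,\zeta_i)$ with average $\zeta$ has elements $p_i\zeta^{-1/2}\zeta_i\zeta^{-1/2}$. Its success probability is at least the square of the optimal one.

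**The group $PU(d)$.** Its irreducible representations $\pi_\lambda$ are indexed by integer vectors $\lambda_1\ge\dots\ge\lambda_d$ with sum zero. Call the sum $j$ of the positive entries the *degree*. Degree zero is the trivial representation, and degree one is the adjoint representation, of dimension $d^2-1$. The following facts are standard [23].

- If $j\le J$, then $\pi_\lambda$ occurs in $W\mapsto(W\otimes\overline W)^{\otimes J}$.
- Every permutation of a dominant integer weight dominated by $\lambda$ is a weight of $\pi_\lambda$.
- In the Killing metric, the matrix coefficients of $\pi_\lambda$ have Laplacian eigenvalue $-c_\lambda$, where
$$
c_\lambda=\frac1{2d}\Big(\sum_i\lambda_i^2+\sum_{i<k}(\lambda_i-\lambda_k)\Big).
$$

Thus $c_\lambda=1$ in degree one. The pairs with $\lambda_i>0\ge\lambda_k$ contribute $dj$ to the second sum, so
$$
c_\lambda\ge j/2. \tag{1}
$$
If $j\ge2$ and $d\ge4$, the $i$th partial sum of $\lambda$ is at least $\min(i,2,d-i)$. Hence $\lambda$ dominates $(1,1,0,\dots,0,-1,-1)$. Counting permutations of this weight gives
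$$
\dim\pi_\lambda\ge\binom d2\binom{d-2}2\ge d^4/50 . \tag{2}
$$

The heat kernel $\nu_t$ is the probability measure with $\int\pi_\lambda\,d\nu_t=e^{-tc_\lambda}I$. The Killing metric has Ricci curvature $1/4$. The Bakry–Émery criterion and Gross's theorem [24, Chapter 5] therefore give $\|h*\nu_t\|_q\le\|h\|_2$ whenever $q-1\le e^{t/2}$. Taking $q=4$ and $e^t=9$ yields
$$
\|h\|_4\le9\|h\|_2\qquad\text{for real }h\text{ in the adjoint component}. \tag{3}
$$

## Appendix B: From Encoders to Matrix Coefficients

Consider encoders in $\mathbf C^E(D,D)$ or $\mathbf Q(D,D)$ with inputs in $G$. Each depends on its input through a finite partition of $G$ into cells of positive measure. Let $\omega_{x,y}$ be the received state, and define
$$
\omega(g)=\mathbb E_x\,\omega_{x,\,x^{-1}g}.
$$
The marginals $\bar\rho,\bar\sigma$ of $\omega(g)$ do not depend on $g$. We restrict the message spaces to their supports and set
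$$
\Sigma=\bar\rho\otimes\bar\sigma,\qquad\tilde\omega(g)=\Sigma^{-1/4}\omega(g)\Sigma^{-1/4},\qquad\beta=\sqrt{\operatorname{Tr}\bar\rho^2\,\operatorname{Tr}\bar\sigma^2}\ge\frac1D .
$$

**Lemma 5.** The functions
$$
F(g,g')=\operatorname{Tr}[\omega(g)\omega(g')]\ \text{ on }G\times G,\qquad\Delta(g)=\|\tilde\omega(g)-\mathbb E\tilde\omega\|_2^2\ \text{ on }G
$$
satisfy $\|F\|_A\le\beta$ and $\|\Delta\|_A\le D$.

*Proof.* Suppose that a Hermitian operator $X(g)$ has coordinates $\langle u_a,\pi(g)v_b\rangle$ in an orthonormal family of Hermitian operators. Put $K_1=\sum_a|u_a\rangle\langle u_a|$ and $K_2=\sum_b|v_b\rangle\langle v_b|$. Then
$$
\operatorname{Tr}[X(g)X(g')]=\operatorname{Tr}[K_1\pi(g)K_2\pi(g')^\dagger].
$$
This is a matrix coefficient of a unitary representation of $G\times G$ on Hilbert–Schmidt operators. Its Fourier norm is at most $\|K_1\|_2\|K_2\|_2$, and the same holds for its restriction to $g=g'$. Subtracting $\mathbb EX$ from $X$ projects each $v_b$ off the invariant vectors, which cannot increase $\|K_2\|_2$.

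It remains to find such vectors for $X=\omega$ and $X=\tilde\omega$. In both cases we use left translation, $(\pi(g)v)(x)=v(g^{-1}x)$, on scalar or vector-valued $L^2(G)$.

*The case $\mathbf C^E$.* By purification and Naimark dilation, the senders apply projective measurements $\{A_a^x\}$ and $\{B_b^y\}$ to a pure state $\psi$. Set
$$
u_a(x)=(A_a^x\otimes I)\psi,\qquad v_b(x)=(I\otimes B_b^{x^{-1}})\psi .
$$
The state $\omega(g)$ is diagonal, with entries
$$
\omega_{ab}(g)=\langle u_a,\pi(g)v_b\rangle . \tag{4}
$$
The $u_a$ are orthogonal, and $\|u_a\|^2=\bar\rho_a$ is the probability of message $a$. Hence $\|K_1\|_2^2=\operatorname{Tr}\bar\rho^2$. Passing to $\tilde\omega$ normalizes each $u_a$, so $K_1$ becomes a projector of rank at most $D$. The same statements hold for $K_2$.

*The case $\mathbf Q$.* Here $\omega_{x,y}=\rho(x)\otimes\sigma(y)$. For orthonormal Hermitian bases $\{E_a\}$ and $\{E_b'\}$, set
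$$
u_a(x)=\operatorname{Tr}[E_a\rho(x)],\qquad v_b(x)=\operatorname{Tr}[E'_b\sigma(x^{-1})].
$$
Then $K_1$ has integral kernel $k(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]\in[0,1]$. Thus $\|K_1\|_2^2=\mathbb Ek^2\le\mathbb Ek=\operatorname{Tr}\bar\rho^2$.

For $\tilde\omega$, replace $\rho(x)$ by $\tilde\rho(x)=\bar\rho^{-1/4}\rho(x)\bar\rho^{-1/4}$, and similarly for $\sigma$. The new kernel $k_1(x,x')=\operatorname{Tr}[\tilde\rho(x)\tilde\rho(x')]$ is symmetric and nonnegative, and $\mathbb E_{x'}k_1(x,x')=1$. Therefore $0\le K_1\le I$. Using $\rho(x)\le I$, we get
$$
\|K_1\|_2^2\le\operatorname{Tr}K_1=\mathbb E_x\operatorname{Tr}[\rho(x)\bar\rho^{-1/2}\rho(x)\bar\rho^{-1/2}]\le\mathbb E_x\operatorname{Tr}[\bar\rho^{-1}\rho(x)]\le D. \tag{5}
$$
The same argument applies to $K_2$ and its kernel $k_2$. ∎

## Appendix C: The Advantage for Perfect Computation

Here $G=\Theta\times\mathbb F_2^N$ and $M=|\Theta|=d^2/N^2$. We assume $D\le d^3$, so that $\alpha:=2^{-L}\le D^{-2}$. For a function on $G$, a subscript $\theta$ fixes the first argument, and a hat then denotes the Fourier transform in $w$.

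Let $\omega^s_{\theta,\tau}$ be the average of $\omega(\theta,w)$ over $w\in\mathcal W(\tau,s)$, and let $\omega^\pm_{\theta,\tau}=\frac12(\omega^0_{\theta,\tau}\pm\omega^1_{\theta,\tau})$. Our test is
$$
\Psi(\theta,\tau)=2\|\omega^-_{\theta,\tau}\|_2^2-\|\omega^+_{\theta,\tau}\|_2^2=\|\omega^+_{\theta,\tau}\|_2^2-2\operatorname{Tr}[\omega^0_{\theta,\tau}\omega^1_{\theta,\tau}]. \tag{6}
$$
We show that it is nonpositive on average over all matchings, choose a list that nearly preserves this average, and then show that a correct strategy makes it large.

### C.1 Averaging over All Matchings

Put $\gamma_k=\binom{N/2}{k/2}\big/\binom Nk$ if $k\equiv2\pmod4$, and $\gamma_k=0$ otherwise. The next estimate follows [14, 15].

**Lemma 6.** Every $h:\mathbb F_2^N\to[0,1]$ satisfies $\sum_T\gamma_{|T|}\hat h(T)^2\le\frac18(\mathbb Eh+\alpha)^2$.

*Proof.* Let $b=\max(\mathbb Eh,\alpha)$ and $\delta=1/(2L)$. Bonami–Beckner gives
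$$
\sum_T\delta^{|T|}\hat h(T)^2\le b^{2/(1+\delta)}\le b^2\alpha^{-2\delta}=2b^2 .
$$
Applying it to $h\chi_{[N]}$ gives the same bound with $N-|T|$ in the exponent.

Let $k=\min(|T|,N-|T|)$. Since $4$ divides $N$, we have $\gamma_{|T|}=\gamma_k$. If this is nonzero, then $k\geq2$ and
$$
\gamma_k=\prod_{i=0}^{k/2-1}\frac{k-1-2i}{N-1-2i}\le(k/N)^{k/2}.
$$
For $k\le4L$ this is at most $(\delta/8)^k\le\delta^k/64$, because $N\ge1024L^3$. For $k>4L$ it is at most $2^{-k/2}\le\alpha^2$. Parseval gives $\sum_T\hat h(T)^2\le b$. The total is therefore at most $4b^2/64+\alpha^2b\le b^2/8$. ∎

**Lemma 7.** For encoders in $\mathbf C^E(D,D)$ or $\mathbf Q(D,D)$, and independent uniform $\theta$ and $\tau$, we have $\mathbb E\,\Psi(\theta,\tau)\le0$.

*Proof.* Let $R=\mathbb E_\theta\|\hat\omega_\theta(\emptyset)\|_2^2$. Each $\hat\omega_\theta(\emptyset)$ is a state, so $R\ge D^{-2}\ge\alpha$. Since $\mathbb E_\tau\omega^+_{\theta,\tau}=\hat\omega_\theta(\emptyset)$, convexity gives $\mathbb E\|\omega^+_{\theta,\tau}\|_2^2\ge R$.

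The mean of $\chi_T$ on $\mathcal W(\tau,s)$ vanishes unless $T$ is a union of edges. In that case it equals $(-1)^{s|T|/2}\prod_{ij\subseteq T}(-1)^{r_{ij}}$. Thus only unions of an odd number of edges contribute to $\omega^-$, and $T$ is such a union with probability $\gamma_{|T|}$. Averaging over the labels cancels the cross terms, so
$$
\mathbb E\|\omega^-_{\theta,\tau}\|_2^2=\mathbb E_\theta\sum_T\gamma_{|T|}\|\hat\omega_\theta(T)\|_2^2. \tag{7}
$$
It suffices to bound (7) by $(R+3\alpha)/8$, which is at most $R/2$.

For $\mathbf C^E$, apply Lemma 6 to each diagonal entry of $\omega_\theta$. There are at most $D^2$ entries, and their means sum to one. This bounds (7) by $(R+2\alpha+D^2\alpha^2)/8\le(R+3\alpha)/8$.

For $\mathbf Q$, consider the $[0,1]$-valued functions
$$
h(g)=\mathbb E_x\operatorname{Tr}[\rho(x)\rho(x+g)],\qquad h'(g)=\mathbb E_y\operatorname{Tr}[\sigma(y)\sigma(y+g)].
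$$
At a character $(\xi,T)$ of $G$, the Fourier coefficients of $\omega$, $h$ and $h'$ are $\hat\rho\otimes\hat\sigma$, $\|\hat\rho\|_2^2$ and $\|\hat\sigma\|_2^2$. Two applications of Parseval in $\theta$ give
$$
\mathbb E_\theta\|\hat\omega_\theta(T)\|_2^2=\sum_\xi\hat h(\xi,T)\hat h'(\xi,T)=\mathbb E_\theta\,\hat h_\theta(T)\hat h'_\theta(T).
$$
For $T=\emptyset$ this quantity is $R$. By Cauchy–Schwarz and Lemma 6, (7) is at most
$$
\tfrac18\,\mathbb E_\theta\big(\hat h_\theta(\emptyset)+\alpha\big)\big(\hat h'_\theta(\emptyset)+\alpha\big)\le(R+3\alpha)/8 .\qquad∎
$$

### C.2 One List for All Encoders

**Lemma 8.** There is a list $(\tau_\theta)$ such that all encoders in $\mathbf C^E(D,D)$ or $\mathbf Q(D,D)$ with $D\le d^3$ satisfy
$$
\mathbb E_\theta\Psi(\theta,\tau_\theta)\le4\beta\sqrt{N/M}.
$$

*Proof.* Let $U_s$ be the uniform distribution on $\{\theta\}\times\mathcal W(\tau,s)$. Then $\Psi(\theta,\tau)=\int F\,d\mu_{\theta,\tau}$, where
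$$
\mu_{\theta,\tau}=\tfrac14(U_0\otimes U_0+U_1\otimes U_1)-\tfrac34(U_0\otimes U_1+U_1\otimes U_0).
$$
This measure does not depend on the encoders. The integral against it of any character of $G\times G$ lies in $[-2,2]$.

Choose the $\tau_\theta$ independently and uniformly, and put $\mu=\mathbb E_\theta\mu_{\theta,\tau_\theta}-\mathbb E_{\theta,\tau}\mu_{\theta,\tau}$. By Hoeffding's inequality, a given character $\chi$ has $|\int\chi\,d\mu|>4\sqrt{N/M}$ with probability at most $2e^{-2N}$. There are $M^24^N$ characters, and $2M^24^Ne^{-2N}<1$ because $M\le4^n$ and $N\geq1024n$.

Some list therefore satisfies the bound for every character. Lemmas 4 and 5 give $|\int F\,d\mu|\le4\beta\sqrt{N/M}$, and Lemma 7 completes the proof. ∎

### C.3 Proof of Theorem 1

Take the list from Lemma 8 and a strategy with decoder $\{\Lambda_z\}$. Given the correct output $z=(\theta,s)$, the receiver holds $\omega_z=\omega^s_{\theta,\tau_\theta}$. Let $e_z=1-\operatorname{Tr}[\Lambda_z\omega_z]$, and let $\bar e$ be the average error. For $z\ne z'$,
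$$
\|\sqrt{\omega_z}\sqrt{\omega_{z'}}\|_2\le\|\sqrt{\omega_z}(I-\Lambda_z)\|_2+\|\Lambda_z\sqrt{\omega_{z'}}\|_2\le\sqrt{e_z}+\sqrt{e_{z'}} .
$$
Hence $\operatorname{Tr}[\omega_z\omega_{z'}]\le2(e_z+e_{z'})$.

The state $\omega^*=\mathbb E_\theta\omega^+_{\theta,\tau_\theta}$ has marginals $\bar\rho$ and $\bar\sigma$. Tracing out a system of dimension at most $D$ increases the squared Hilbert–Schmidt norm by a factor of at most $D$, so $\|\omega^*\|_2^2\ge\beta/D$. Expanding the square and separating the terms with equal $\theta$ gives
$$
\frac\beta D\le\|\omega^*\|_2^2\le\frac1M\,\mathbb E_\theta\|\omega^+_{\theta,\tau_\theta}\|_2^2+4\bar e .
$$
By the second expression in (6), and since $M\ge2$,
$$
\mathbb E_\theta\Psi(\theta,\tau_\theta)\ge\frac{M\beta}D-4M\bar e-8\bar e\ge M\Big(\frac\beta D-8\bar e\Big).
$$

Suppose that $D\le M^{3/2}/(8\sqrt N)=d^3/(8N^{7/2})$. Lemma 8 then bounds the left side by $M\beta/(2D)$, so
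$$
\bar e\ge\frac{\beta}{16D}\ge\frac1{16D^2}.
$$
Since $N<2^{19}n^3$, the theorem holds with $c=2^{-70}$. ∎

## Appendix D: The Strong Converse

Here $G=PU(d)$ with $d\ge4$. We first bound the mean of $\Delta$, then choose the codebook, and finally pass to finite input sets.

### D.1 Averaging over the Whole Group

**Lemma 9.** Every nonnegative function $h$ on $G$ satisfies
$$
\operatorname{Var}h=O\Big(\frac{\|h\|_A\,\mathbb Eh}d+\frac{\|h\|_A^2}{d^4}\Big).
$$

*Proof.* Write $h=\mathbb Eh+h_1+h_2$, where $h_1$ is the adjoint component. It is real because the adjoint representation is self-conjugate. Then $\operatorname{Var}h=\|h_1\|_2^2+\|h_2\|_2^2$. Lemma 4 and (2) give
$$
\|h_1\|_2=O(\|h\|_A/d),\qquad\|h_2\|_2=O(\|h\|_A/d^2). \tag{8}
$$
Hölder's inequality gives $\|h_1\|_2\le\|h_1\|_1^{1/3}\|h_1\|_4^{2/3}$, so (3) implies $\|h_1\|_2\le81\|h_1\|_1$. Since $h\ge0$, we have $\|h-\mathbb Eh\|_1\le2\mathbb Eh$. Hence
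$$
\|h_1\|_2\le81\big(2\,\mathbb Eh+\|h_2\|_2\big).
$$
If $\|h_2\|_2\le\mathbb Eh$, multiplying this by the first bound in (8) gives $\|h_1\|_2^2=O(\|h\|_A\mathbb Eh/d)$. Otherwise $\|h_1\|_2\le243\|h_2\|_2$, and the second bound in (8) suffices. ∎

**Lemma 10.** Encoders in $\mathbf C^E(D,D)$ or $\mathbf Q(D,D)$ satisfy $\mathbb E\Delta=O(D/d+D^2/d^4)$.

*Proof.* For $\mathbf C^E$, the diagonal entries of $\tilde\omega$ are $h_{ab}=\omega_{ab}/\sqrt{\bar\rho_a\bar\sigma_b}$. They are nonnegative, and $\|h_{ab}\|_A\le1$ by (4). At every $g$,
$$
\sum_{a,b}h_{ab}\le\frac12\sum_{a,b}\omega_{ab}\Big(\frac1{\bar\rho_a}+\frac1{\bar\sigma_b}\Big)\le D .
$$
Since $\mathbb E\Delta=\sum_{a,b}\operatorname{Var}h_{ab}$, summing Lemma 9 over the at most $D^2$ pairs proves the claim.

For $\mathbf Q$, we have $\mathbb E\tilde\omega=\Sigma^{1/2}$, so $\mathbb E\Delta=\mathbb E\|\tilde\omega\|_2^2-1$. In terms of the kernels of Lemma 5,
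$$
\|\tilde\omega(g)\|_2^2=\mathbb E_{x,x'}\,k_1(x,x')\,k_2(x^{-1}g,x'^{-1}g).
$$
For uniform $g$, the variables $x$, $r=x^{-1}x'$ and $y=x'^{-1}g$ are independent and uniform. Thus $\mathbb E\|\tilde\omega\|_2^2=\mathbb E[hh']$, where
$$
h(r)=\mathbb E_xk_1(x,xr),\qquad h'(r)=\mathbb E_yk_2(ry,y).
$$
Both functions are nonnegative with mean one. Moreover, $h(r)=\sum_a\mathbb E_xu_a(x)u_a(xr)$ is a sum of matrix coefficients of right translation. By (5), $\|h\|_A\le\sum_a\|u_a\|^2\le D$. The same argument with left translation gives $\|h'\|_A\le D$. Finally,
$$
\mathbb E\Delta=\operatorname{Cov}(h,h')\le\sqrt{\operatorname{Var}h\,\operatorname{Var}h'},
$$
and Lemma 9 applies. ∎

### D.2 One Codebook for All Encoders

Set $M=\lceil\varepsilon d^2/8\rceil$ and $t=\varepsilon/8$. Given $W_1,\dots,W_M\in G$, draw a uniform $z\in[M]$, noise $\xi\sim\nu_t$ and a uniform $x\in G$, all independently. Put $y=x^{-1}W_z\xi$. We call this the *continuous experiment*, and write $\mu$ for the law of $W_z\xi$.

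**Lemma 11.** There is a codebook for which Protocol 2 outputs $z$ with probability at least $1-3\varepsilon/8$ in the continuous experiment, and
$$
\eta:=\sup_{\lambda\neq0}\Big\|\int\pi_\lambda\,d\mu\Big\|=O\Big(\frac{\ln d}{\varepsilon d}\Big).
$$

*Proof.* Choose the $W_z$ independently and uniformly. Let $\Gamma$ be the Gram matrix of the states $|W_z\rangle$, with any choice of phases. Put $\kappa=M^{-1}\sum_{z\ne z'}|\Gamma_{zz'}|^2$. Its mean is $(M-1)/d^2\le\varepsilon/8$, so $\kappa\le\varepsilon/4$ with probability at least $1/2$.

On this event we bound the success of the PGM as in [25]. The inequality $\sqrt s\ge(3s-s^2)/2$ for $s\ge0$ gives $M^{-1}\operatorname{Tr}\sqrt\Gamma\ge1-\kappa/2$. Without noise, the success probability is therefore
$$
\frac1M\sum_z\big((\sqrt\Gamma)_{zz}\big)^2\ge(1-\kappa/2)^2\ge1-\kappa .
$$
Since $c_\lambda=1$ for the adjoint representation,
$$
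\mathbb E_\xi|W_z\xi\rangle\langle W_z\xi|=e^{-t}|W_z\rangle\langle W_z|+(1-e^{-t})I/d^2 .
$$
With noise, the error is thus at most $t+\kappa\le3\varepsilon/8$.

For the second claim, note that $\int\pi_\lambda\,d\mu=e^{-tc_\lambda}M^{-1}\sum_z\pi_\lambda(W_z)$. Let $J=\lceil2t^{-1}\ln d\rceil$. By (1), representations of degree above $J$ give norm at most $1/d$.

All other nontrivial representations occur in the restriction of $(W\otimes\overline W)^{\otimes J}$ to the complement of its invariant vectors. This restriction has mean zero and dimension at most $d^{2J}$. By matrix Hoeffding, with probability at least $3/4$ its average over the codebook has norm at most
$$
\sqrt{8\ln(8d^{2J})/M}=O\big(\ln d/(\varepsilon d)\big).
$$
The two events have probabilities at least $1/2$ and $3/4$, so some codebook satisfies both. ∎

**Lemma 12.** For this codebook and $D\le d^3$, encoders as in Appendix B, followed by any decoder, output $z$ in the continuous experiment with probability $O\big(\varepsilon^{-1}\sqrt{D\ln d/d^3}\big)$.

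*Proof.* Apply Lemma 4 to the difference between $\mu$ and Haar measure. With Lemmas 5, 10 and 11, this gives
$$
\int\Delta\,d\mu\le\mathbb E\Delta+\eta D=O\Big(\frac{D\ln d}{\varepsilon d}\Big). \tag{9}
$$
Given $z$, the receiver holds $\omega_z=\mathbb E_\xi\,\omega(W_z\xi)$. Write $\tilde\omega_z=\Sigma^{-1/4}\omega_z\Sigma^{-1/4}$. Any decoder $\{\Lambda_z\}$ satisfies
$$
\sum_z\|\Sigma^{1/4}\Lambda_z\Sigma^{1/4}\|_2^2\le\sum_z\operatorname{Tr}[\Sigma\Lambda_z]=1 .
$$
By Cauchy–Schwarz and convexity, its success probability is
$$
\begin{aligned}
\frac1M+\frac1M\sum_z\operatorname{Tr}[\Lambda_z(\omega_z-\mathbb E\omega)]
&\le\frac1M+\frac1M\Big(\sum_z\|\tilde\omega_z-\mathbb E\tilde\omega\|_2^2\Big)^{1/2}\\
&\le\frac1M+\Big(\frac1M\int\Delta\,d\mu\Big)^{1/2}.
\end{aligned}
$$
The claim follows from (9) and $M\ge\varepsilon d^2/8$. ∎

### D.3 Proof of Theorem 2

Partition $G$ into finitely many Borel cells of positive measure, and choose a representative in each. By uniform continuity, the cells can be made so small that replacing $x,y$ by their representatives changes $|xy\rangle$ by at most $\varepsilon/8$ in trace distance. Let $\mathcal X=\mathcal Y$ be the set of cells. Run on the representatives, Protocol 2 has average error at most $\varepsilon/2$.

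Let $\mathcal E$ be the event that, on the pair of cells drawn, Protocol 2 outputs the drawn $z$ with probability at least $1-\varepsilon$. Markov's inequality gives $\Pr[\mathcal E]\ge1/2$. Since $\varepsilon<1/2$, the pair of cells determines $z$ on $\mathcal E$. Let $f$ be this value, and let $p$ be the law of the cells conditioned on $\mathcal E$. Item 1 holds by construction.

A strategy with success probability $P$ on $(f,p)$ outputs $z$ with probability at least $P/2$ in the continuous experiment. Lemma 12 therefore proves Item 2 for $D\le d^3$. For larger $D$ the bound is trivial.

For Item 3, let $\sigma(y)$ be the state of the second message. In all four families the received state is classical or a product, so $\omega_{x,y}\le I\otimes\sigma(y)$. In the continuous experiment $y$ is independent of $z$, and hence $\omega_z\le I\otimes\bar\sigma$. The success probability there is at most $D/M$, so $P\le2D/M\le16D/(\varepsilon d^2)$. ∎

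## Appendix E: Limits on the Advantage

*Proof of Proposition 3.*

*Item 1.* Let $\zeta_x$ be the joint state of Sender 1's message and Sender 2's unprocessed share of the entanglement. Its second marginal $\zeta'$ does not depend on $x$. Averaging over the $d^2$ Weyl operators on the message shows that $\zeta_x\le d^2\,(I/d)\otimes\zeta'$.

Let $q(x'|x)$ be the outcome distribution of the PGM of $(p_X(x),\zeta_x)$, completed arbitrarily off the support of the ensemble. Then
$$
q(x'|x)\le d^2\,r(x'), \tag{10}
$$
where $r$ is the outcome distribution on $(I/d)\otimes\zeta'$. If $x\sim p_X$, then also $x'\sim p_X$.

Fix $y$. Sender 2's encoder followed by the decoder is a measurement of $\zeta_x$ that finds $f(x,y)$ with some average error $\varepsilon_y$. Grouping the outcomes $x'$ by the value of $f(x',y)$ gives the PGM for that same discrimination problem. By Barnum–Knill, its error is at most $2\varepsilon_y$. Averaging over $y$ gives $\Pr[f(x',y)\ne f(x,y)]\le2\varepsilon$.

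Produce $y'$ from $y$ in the same way, with the senders exchanged. Since $(x',y)\sim p$, we obtain $\Pr[f(x',y')\ne f(x,y)]\le4\varepsilon$.

To transmit $x'$, Sender 1 and the receiver share $D$ independent samples from $r$. The sender accepts a sample $x'$ with probability $q(x'|x)/(d^2r(x'))$ and sends the index of the first accepted one. That sample has law $q(\cdot|x)$. No sample is accepted with probability $(1-d^{-2})^D\le e^{-D/d^2}$, in which case any index is sent. Sender 2 does the same, and the receiver outputs $f(x',y')$. Fixing the shared randomness proves Item 1.

*Item 2.* The strategy is correct on every input, so we may take $p$ uniform. The argument above then shows that $q(\cdot|x)$ is supported on inputs with the same row $f(x,\cdot)$. By (10), each class of equal rows has $r$-measure at least $d^{-2}$. There are thus at most $d^2$ distinct rows, and likewise at most $d^2$ distinct columns. The senders transmit their classes.

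*Item 3.* The decoder satisfies $\sum_z\operatorname{Tr}\Lambda_z=d^2$, and
$$
1-\varepsilon\le\sum_z\Pr[f=z]\,\min(1,\operatorname{Tr}\Lambda_z).
$$
Hence some set of at most $d^2$ outputs has probability at least $1-\varepsilon$. Label these outputs injectively by elements of $\mathbb Z_{d^2}$. Let $\ell(x,y)$ be the label of $f(x,y)$, or $0$ if it has none. The box that outputs a uniformly random pair $(a,b)$ with $a+b=\ell(x,y)$ has uniform marginals, so it is non-signaling. The senders transmit $a$ and $b$, and the receiver adds them. ∎
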